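\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\srank}{\operatorname{r}}

\title{Stability with Subgaussian Rates\\ via a Single Potential Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Diakonikolas, Kane, and Pensia that an i.i.d.\ sample with finite covariance contains a large stable subset with exponentially high probability. We give an elementary, self-contained proof in about two pages. The subset is chosen in one pass: a point is kept unless it raises an explicit potential by more than $1$. A single application of Markov's inequality then bounds the mean, the second moment matrix, and the number of discarded points simultaneously. The proof uses no duality, empirical processes, matrix concentration, or rounding. It also avoids the logarithmic factor in the original bound, and so matches the finite covariance rate recently obtained by Oliveira, Rico, and Thompson.
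\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Suppose that we wish to estimate the mean $\mu$ of a distribution on $\R^d$ from $n$ samples, knowing only that its covariance $\Sigma$ is finite. The tails may be heavy, and some of the data may have been tampered with, in the following sense.

\begin{definition}[Strong Contamination Model]
A multiset is an \emph{$\eps$-corrupted} version of a multiset $S$ if it results from changing at most $\eps|S|$ points of $S$. The changes are arbitrary and may depend on all of $S$.
\end{definition}

For an $\eps$-corrupted i.i.d.\ sample and failure probability $\tau$, the best possible error is~\cite{LM21}
\begin{equation}\label{eq:rate}
O\Big(\sqrt{\trace(\Sigma)/n}+\sqrt{\|\Sigma\|\eps}+\sqrt{\|\Sigma\|\log(1/\tau)/n}\Big).
\end{equation}
Many efficient estimators, iterative filtering among them, are accurate whenever most of the clean points form a \emph{stable} set (Definition~\ref{def:stable}). The main theorem of Diakonikolas, Kane, and Pensia~\cite[Theorem~1.4]{DKP20} shows that this happens with probability $1-\tau$, with parameters that give~\eqref{eq:rate} up to a logarithmic factor in the first term.

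The proof in~\cite{DKP20} has many stages. It reduces to bounded support and relaxes subsets to weights. It then applies minimax duality twice, once for the variance and once for the mean. The dual problems are bounded with a counting lemma from~\cite{LM21}, a Gaussian rounding argument from~\cite{DL19}, symmetrization, contraction, Talagrand's inequality, and the matrix Bernstein inequality. Finally, the weights are rounded to a subset. This leads to the question that we address here:
\begin{center}
\emph{Can a stable subset be constructed directly\\ and analyzed from first principles?}
\end{center}

\subsection{Our Contributions}

We show that a greedy rule constructs such a subset. The analysis has two parts:
\begin{itemize}[leftmargin=*]
\item A second moment computation for a \emph{single} random vector (Lemma~\ref{lem:step}) bounds the growth of a potential that measures both the mean and the variance of the points kept so far.
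\item Iterating this bound and applying Markov's inequality (Lemma~\ref{lem:subset}) shows that few points are discarded and that the final potential is small. Stability then follows by Cauchy--Schwarz.
\end{itemize}

\paragraph{Basic Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For symmetric matrices, $A\preceq B$ (respectively $A\prec B$) means that $B-A$ is positive semidefinite (respectively positive definite). The stable rank of a covariance matrix $\Sigma\ne0$ is $\srank(\Sigma)=\trace(\Sigma)/\|\Sigma\|$. Sets of points are multisets, so unions and cardinalities count repetitions. Given a center $\mu$, put
\[
\mu_S=\frac1{|S|}\sum_{x\in S}x,\qquad
\overline\Sigma_S=\frac1{|S|}\sum_{x\in S}(x-\mu)(x-\mu)^\top .
\]
Logarithms are natural.

\paragraph{Stability Condition and Robust Mean Estimation.}
We use the same notion of stability as~\cite{DKP20}.

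\begin{definition}[\cite{DK19,DKP20}]\label{def:stable}
Let $0<\gamma<1/2$ and $\delta\ge\gamma$. We call a finite $S\subset\R^d$ \emph{$(\gamma,\delta)$-stable} with respect to $\mu$ and $\sigma^2$ if each $U\subseteq S$ of size at least $(1-\gamma)|S|$ satisfies
\[
\|\mu_U-\mu\|\le\sigma\delta
\qquad\text{and}\qquad
\|\overline\Sigma_U-\sigma^2I\|\le\sigma^2\delta^2/\gamma .
\]
\end{definition}

The next result explains the algorithmic role of this condition. We need it only for Proposition~\ref{prop:estimation}, and not for the main theorem.

\begin{theorem}[{\cite{DK19}; see \cite[Theorem~1.3]{DKP20}}]\label{thm:alg}
There are a universal constant $C_0\ge1$ and a polynomial-time algorithm with the following guarantee. Suppose that some $S'\subseteq S$ of size at least $(1-\eps)|S|$ is $(C_0\eps,\delta)$-stable with respect to $\mu$ and $\sigma^2$. Given $\eps$ and any $\eps$-corrupted version of $S$, the algorithm returns a point within distance $O(\sigma\delta)$ of $\mu$.
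\end{theorem}

An algorithm with this guarantee is called \emph{stability-based}.

\paragraph{Our Results.}
We prove the stability theorem in the following form.

\begin{theorem}\label{thm:main}
Let $S$ consist of $n$ i.i.d.\ points in $\R^d$ with mean $\mu$ and covariance $\Sigma\neq0$. Let $\eps\ge0$ and $0<\tau<1$, and suppose that
\[
\eps+2\log(1/\tau)/n\;\le\;\eps'\;<\;1/4 .
\]
With probability at least $1-\tau$, some $S'\subseteq S$ of size at least $(1-\eps')n$ has the following property. For every $C\ge1$ with $C\eps'<1/2$, the set $S'$ is $(C\eps',\delta)$-stable with respect to $\mu$ and $\|\Sigma\|$, where
\[
\delta=24\sqrt{C\big(\eps'+2\srank(\Sigma)/n\big)} .
\]
\end{theorem}

Take $C=2$ and $\eps'=\Theta(\eps+\log(1/\tau)/n)$, with a large enough implied constant as in~\cite{DKP20}; here $2$ suffices. We obtain $(2\eps',\delta)$-stability with
\[
\delta=O\Big(\sqrt{\srank(\Sigma)/n}+\sqrt{\eps}+\sqrt{\log(1/\tau)/n}\Big).
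\]
This is \cite[Theorem~1.4]{DKP20}, with $\srank(\Sigma)$ in place of $\srank(\Sigma)\log\srank(\Sigma)$.\footnote{As usual, $\log\srank(\Sigma)$ in that bound is read as $\max\{1,\log\srank(\Sigma)\}$. Up to constants, this convention matters only when $\eps'n<1$. If $\Sigma=0$, all samples equal $\mu$ almost surely and there is nothing to prove.} The consequence for estimation is immediate.

\begin{proposition}\label{prop:estimation}
In the setting of Theorem~\ref{thm:main}, let $\eps'=\eps+2\log(1/\tau)/n$ be below a small enough universal constant. Given $\eps'$ and an $\eps$-corrupted version of $S$, every stability-based algorithm achieves the error~\eqref{eq:rate} with probability at least $1-\tau$.
\end{proposition}

Indeed, the input is also $\eps'$-corrupted, so Theorem~\ref{thm:main} with $C=C_0$ supplies the hypothesis of Theorem~\ref{thm:alg}.

\subsection{Related Work}

The rate in Theorem~\ref{thm:main} is not new; our contribution is the proof. In~\cite{DKP20}, the logarithm is avoided after a median-of-means pre-processing step, and Hopkins, Li, and Zhang~\cite{HLZ20} give a related duality argument for bucket means. Oliveira, Rico, and Thompson~\cite{ORT26} recently proved a weighted form of stability at the optimal rate with no pre-processing. They start from weights that minimize a spectral loss, relate reweighting to trimming and truncation, and prove uniform concentration bounds for counting and truncation processes. Their result is broader than ours, since it gives the optimal dependence on $\eps$ under $p$ moments for every $p\ge2$. Our argument for finite covariance needs neither weights nor any concentration bound that is uniform over directions or matrices.

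The closest earlier argument is that of Charikar, Steinhardt, and Valiant~\cite[Proposition~B.1]{CSV17}. They also scan the sample once and keep the points that respect a spectral barrier. The moving barrier goes back to Batson, Spielman, and Srivastava~\cite{BSS12}, and Srivastava and Vershynin~\cite{SV13} applied it to random samples. These works use the potential $\trace((uI-A)^{-1})$, where $A$ is the running sum of outer products. For $\Sigma\preceq I$, the subset of~\cite{CSV17} omits at most $\eps n$ points and satisfies $\|\overline\Sigma_{S'}\|=O((1+d/n)/\eps)$, with probability $1-e^{-\Omega(\eps^2n)}$. This does not give stability with $\delta=o(1)$, however large $n$ is.

We use a log-determinant barrier instead, add a term for the mean, and charge the discarded points to the same exponential moment. Log-determinants in exponential supermartingales are familiar from self-normalized concentration; see, e.g.,~\cite{APS11}. Truncating an exponent so that its exponential lies below a quadratic is in the spirit of Catoni's estimator~\cite{Cat12}. The final Cauchy--Schwarz step is standard (compare \cite[Claim~2.1]{DKP20}), and we include its proof.

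\subsection{Organization}
Section~\ref{sec:proof} contains the whole proof of Theorem~\ref{thm:main} and relies on none of the results cited above. Section~\ref{sec:conclusion} records an extension and a question.

\section{Stability for Finite Covariance Distributions}\label{sec:proof}

\paragraph{Problem Setting}
After the change of variables $x\mapsto(x-\mu)/\sqrt{\|\Sigma\|}$, we may assume that $\mu=0$ and $\|\Sigma\|=1$. Write $r=\trace(\Sigma)=\srank(\Sigma)$ and $S=\{x_1,\dots,x_n\}$. For a finite multiset $T\subset\R^d$, let
\[
m_T=\sum_{x\in T}x,\qquad A_T=\sum_{x\in T}xx^\top .
\]
We seek a large $T\subseteq S$ for which both sums are small. For a \emph{barrier} $u>0$, define the potential
\[
\Phi_u(T)=
\begin{cases}
\|m_T\|^2/u-\log\det(I-A_T/u), & \text{if } A_T\prec uI,\\
+\infty, & \text{otherwise.}
\end{cases}
\]
Both $\|m_T\|^2/u$ and $-\log\det(I-A_T/u)$ are nonnegative and nonincreasing in $u$, and $\Phi_u(\emptyset)=0$.

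\subsection{Controlling the Mean and the Variance}

When a new point arrives, we can keep it and pay the change in potential, or discard it and pay $1$. We take the cheaper option. The next lemma shows that raising the barrier by a constant offsets this cost, up to $O(r/u)$, in the sense of exponential moments.

\begin{lemma}\label{lem:step}
Fix $T$ and $u>9$ with $\Phi_{u-9}(T)<\infty$. Let $X$ have mean zero and covariance $\Sigma\preceq I$, with $\trace(\Sigma)=r$. Then
\[
\E\exp\Big(\min\big\{\Phi_u(T\cup\{X\}),\ \Phi_u(T)+1\big\}\Big)
\;\le\;\exp\Big(\Phi_{u-9}(T)+\frac{9r}{u}\Big).
\]
\end{lemma}

\begin{proof}
Let $B=(uI-A_T)^{-1}$, so that $B\succeq I/u$, and set
\[
\Delta=\Phi_u(T\cup\{X\})-\Phi_u(T),\qquad a=2m_T^\top X/u,\qquad q=X^\top BX .
\]
The function $h(s)=e^{\min\{s,1\}}$ is nondecreasing and $3$-Lipschitz, and satisfies $h(s)\le1+s+s^2$ for all real $s$. We put $h(+\infty)=e$ and claim that, pointwise,
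\begin{equation}\label{eq:pointwise}
h(\Delta)\le 1+a+a^2+9q .
\end{equation}
If $q>1/2$, the right side exceeds $9/2>e$. Suppose that $q\le1/2$. With $y=B^{1/2}X$, we have $\|y\|^2=q$ and
\[
uI-A_T-XX^\top=B^{-1/2}(I-yy^\top)B^{-1/2}.
\]
This matrix is therefore positive definite, with determinant $(1-q)\det(uI-A_T)$. Since $\|X\|^2/u\le q$ and $-\log(1-q)\le2q$, it follows that
\[
\Delta=a+\|X\|^2/u-\log(1-q)\le a+3q .
\]
Hence $h(\Delta)\le h(a)+9q$, which proves~\eqref{eq:pointwise}.

Next we take expectations. We have $\E a=0$ and $\E a^2\le4\|m_T\|^2/u^2$. Because $B-I/u\succeq0$ and $\Sigma\preceq I$, we also have $\E q=\trace(\Sigma B)\le r/u+\trace(B-I/u)$. Thus
\begin{equation}\label{eq:expect}
\E h(\Delta)\le1+\frac{9r}{u}+9\Big(\frac{\|m_T\|^2}{u^2}+\trace(B-I/u)\Big).
\end{equation}
The expression in parentheses is exactly the rate at which the potential falls as the barrier rises. Indeed, if $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $A_T$, it equals $D(u)$, where
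\[
D(s)=-\frac{\partial}{\partial s}\Phi_s(T)=\frac{\|m_T\|^2}{s^2}+\sum_{j=1}^d\frac{\lambda_j}{s(s-\lambda_j)}\qquad(s\ge u-9).
\]
As $D$ is nonincreasing, $9D(u)\le\int_{u-9}^uD(s)\,ds=\Phi_{u-9}(T)-\Phi_u(T)$. Substituting this in~\eqref{eq:expect} and using $1+z\le e^z$ gives
\[
\E h(\Delta)\le\exp\big(9r/u+\Phi_{u-9}(T)-\Phi_u(T)\big).
\]
Multiplying by $\exp(\Phi_u(T))$ proves the lemma.
\end{proof}

\subsection{Selecting the Subset}

We now apply the keep-or-discard rule to the samples in order.

\begin{lemma}\label{lem:subset}
Let $0<\eps'<1$ and $u=9n+18r/\eps'$. With probability at least $1-e^{-\eps'n/2}$, there is an $S'\subseteq S$ with
\[
|S'|\ge(1-\eps')n,\qquad A_{S'}\prec uI,\qquad \|m_{S'}\|^2\le\eps'nu .
\]
\end{lemma}

\begin{proof}
Let $u_t=9t+18r/\eps'$ and $T_0=\emptyset$. For $t=1,\dots,n$, define
\[
T_t=\begin{cases}
T_{t-1}\cup\{x_t\}, & \text{if }\ \Phi_{u_t}(T_{t-1}\cup\{x_t\})\le\Phi_{u_t}(T_{t-1})+1,\\
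T_{t-1}, & \text{otherwise.}
\end{cases}
\]
Let $Z_t=(t-|T_t|)+\Phi_{u_t}(T_t)$ be the number of discarded points plus the current potential. Then $Z_0=0$ and
\[
Z_t=(t-1-|T_{t-1}|)+\min\big\{\Phi_{u_t}(T_{t-1}\cup\{x_t\}),\ \Phi_{u_t}(T_{t-1})+1\big\}.
\]
In particular $Z_t\le Z_{t-1}+1$, so every $\Phi_{u_t}(T_t)$ is finite. The set $T_{t-1}$ depends only on $x_1,\dots,x_{t-1}$, and $u_t-9=u_{t-1}>0$. Lemma~\ref{lem:step} therefore gives
\[
\E\big[e^{Z_t}\mid x_1,\dots,x_{t-1}\big]\le e^{Z_{t-1}+9r/u_t}\le e^{Z_{t-1}+\eps'/2}.
\]
Hence $\E e^{Z_n}\le e^{\eps'n/2}$. By Markov's inequality, $Z_n\le\eps'n$ with probability at least $1-e^{-\eps'n/2}$. On this event, the nonnegative quantities $n-|T_n|$ and $\Phi_u(T_n)$ are both at most $\eps'n$. So $S'=T_n$ has all three properties.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

It remains to check that the subset just constructed is stable.

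\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $e^{-\eps'n/2}\le\tau$, the set $S'$ of Lemma~\ref{lem:subset} exists with probability at least $1-\tau$. Let $\gamma=C\eps'\in[\eps',1/2)$. With $u=9n+18r/\eps'$, the parameter in the theorem is $\delta=8\sqrt{\gamma u/n}$, and $\delta\ge\gamma$ because $u\ge n$.

Fix $U\subseteq S'$ with $|U|\ge(1-\gamma)|S'|$. Then $|U|\ge n/4$ and $|S'\setminus U|\le\gamma n$. For every unit vector $v$, Cauchy--Schwarz gives
\[
|v^\top m_{S'\setminus U}|\le\sqrt{|S'\setminus U|\cdot v^\top A_{S'}v}\le\sqrt{\gamma nu}.
\]
Consequently,
\[
\|\mu_U\|\le\frac{\|m_{S'}\|+\|m_{S'\setminus U}\|}{|U|}\le\frac{2\sqrt{\gamma nu}}{n/4}=\delta .
\]
Finally, $0\preceq\overline\Sigma_U\preceq A_{S'}/|U|\preceq(4u/n)I$, so
\[
\|\overline\Sigma_U-I\|\le\max\{1,4u/n\}=4u/n\le\delta^2/\gamma .
\]
Thus $S'$ is $(\gamma,\delta)$-stable.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:conclusion}

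We derived the finite covariance stability theorem of~\cite{DKP20}, with explicit constants and no logarithmic loss, from one exponential moment bound. The greedy rule uses $\mu$, $\|\Sigma\|$, and $\trace(\Sigma)$, so it is a tool for the analysis and not itself an estimator.

Independence entered only through the first two conditional moments of $x_t$ given the past. The same proof therefore covers any sequence whose conditional means equal $\mu$ and whose conditional covariances have norm at most $\sigma^2$ and trace at most $r\sigma^2$. In the conclusion, $\sigma^2$ and $r$ then replace $\|\Sigma\|$ and $\srank(\Sigma)$.

We have not treated the higher moment results of \cite[Theorem~1.8]{DKP20} and~\cite{ORT26}. There $\delta$ can be $o(\sqrt\eps)$, and stability also requires a lower bound on the second moment matrix of every large subset. It would be interesting to know whether a two-sided potential gives an equally short proof in that setting.

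\end{document}
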